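\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\floatstyle{ruled}
\newfloat{algo}{htbp}{lop}
\floatname{algo}{Algorithm}
\newenvironment{steps}{\begin{enumerate}\small\setlength{\itemsep}{1pt}}{\end{enumerate}}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\LP}{\mathit{LP}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\FL}{\mathit{FacLoc}}
\newcommand{\Cover}{\mathit{Cover}}
\newcommand{\loss}{\mathit{loss}}
\newcommand{\offer}{\mathit{offer}}
\newcommand{\eps}{\varepsilon}

\title{A Deterministic Constant-Round $(1.463\ldots+\varepsilon)$-Approximation\\
for Bipartite Metric Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textit{metric facility location} we open some facilities from a set $\F$ and
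connect every client in a set $\Cl$ to one of them, minimizing opening costs plus
connection distances. We study the problem in the $\mathcal{CONGEST}$ model on the
complete bipartite network between $\F$ and $\Cl$, with $n$ nodes and integer costs of
$O(\log n)$ bits. Hegeman and Pemmaraju (DISC 2013) gave a randomized
$288$-approximation that takes $O((\log\log n)^3)$ rounds in expectation. This paper
presents, for every fixed $\eps>0$, a \textit{deterministic} algorithm that takes
$O(1)$ rounds in the \textit{worst case} and has approximation factor $\alpha_*+\eps$,
where $\alpha_*=1.463\ldots$ is the Guha--Khuller constant. The two parts of the
network may have any sizes. Local computation is polynomial, and under that
restriction no factor below $\alpha_*$ is possible unless $\mathrm{P}=\mathrm{NP}$.
The algorithm finds a subgraph with $O(n/\eps^2)$ edges that nearly preserves the value
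of the linear relaxation, and runs a known sequential algorithm on it. Two techniques
replace randomness. (i) We show that a regularized covering program can be solved from
a sample drawn out of a space so small that the network can try every sample and
average the answers. (ii) We nest these samples, so that facilities of very different
costs make progress in the same rounds.
\end{abstract}

\section{Introduction}

On a network of diameter one or two, the only obstacle to fast computation is
bandwidth. In the $\mathcal{CONGEST}$ model, computation proceeds in synchronous
rounds, and in each round an edge carries one \textit{word} of $O(\log n)$ bits in each
direction. A node can therefore receive $O(n)$ words per round, while the input may
consist of $\Theta(n^2)$ words. For several problems, ``super-fast'' algorithms with
doubly-logarithmic running time have given way to deterministic constant-round
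algorithms. The minimum spanning tree problem on a clique is the best-known example
\cite{LPPP,Nowicki}. This paper takes that step for bipartite facility location, and
also brings the approximation factor to within $\eps$ of the sequential threshold.

An instance of facility location has $n_f$ \textit{facilities} $\F$, $n_c$
\textit{clients} $\Cl$, an opening cost $f_i$ for each $i\in\F$, and a connection cost
$D(i,j)$ for each $i\in\F$ and $j\in\Cl$. A nonempty set $F\subseteq\F$ costs
\[
\FL(F)=\sum_{i\in F}f_i+\sum_{j\in\Cl}\min_{i\in F}D(i,j),
\]
and $\OPT$ is the least such cost. The instance is \textit{metric} if
$D(i,j')\le D(i,j)+D(i',j)+D(i',j')$ for all $i,i',j,j'$. Let $\alpha_*=1.463\ldots$
solve $\alpha_*=1+2e^{-\alpha_*}$. No polynomial-time algorithm for the metric problem
has a constant factor below $\alpha_*$ unless $\mathrm{P}=\mathrm{NP}$ (Guha and Khuller
\cite{GK}; see \cite[Section 1.2]{HMM} for this form of the assumption). The best upper
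bound was for a long time Li's $1.488$ \cite{Li}. A recent result on $k$-median
\cite{OpenAI} implies the factor $\alpha_*+\eps$, as observed in \cite{Byrka}.
Hajiaghayi, Mahdian and Mirrokni \cite{HMM} then attained $\alpha_*$ itself, measured
against the linear relaxation.

In the distributed problem \textsc{BipartiteFacLoc}, the network is the complete
bipartite graph between $\F$ and $\Cl$, and $n=n_f+n_c$. Each node initially knows the
costs of its own edges, and each facility knows its opening cost. All costs are
nonnegative integers of $O(\log n)$ bits, and the instance is metric. Moscibroda and
Wattenhofer \cite{MW} studied this network with non-metric costs. For metric costs,
Pandit and Pemmaraju \cite{PP} gave a $7$-approximation in $O(\log n)$ rounds. The work
closest to ours is that of Hegeman and Pemmaraju \cite{HP13,HP15}, whose randomized
algorithm has factor $288$ and takes
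$O((\log\log n_f)^2\log\log\min\{n_f,n_c\})$ rounds in expectation.

More is known when the network is a clique and each node is both a facility and a
client. For uniform opening costs there is a randomized three-round
$O(1)$-approximation \cite{GLS}. For general opening costs, Berns, Hegeman and
Pemmaraju \cite{BHP} reduced $O(1)$-approximation to computing a ruling set, and
obtained $O(\log\log n)$ expected rounds. Faster ruling set algorithms lowered this to
$O(\log\log\log n)$ \cite{HPS} and then to $O(1)$ with high probability \cite{CKPU}.
Giliberti and Parsaeian \cite{GP} derandomized the last of these ruling set algorithms
in the linear-memory MPC model. This route loses a large constant factor. It also needs
the edges of a conflict graph explicitly, which is the main difficulty identified in
\cite{HP13} for the bipartite network.

Our main result (Theorem \ref{thm:main}) is that, for every $\eps\in(0,1]$ and all
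$n_f$ and $n_c$, \textit{an $(\alpha_*+\eps)$-approximation to}
\textsc{BipartiteFacLoc} \textit{can be computed deterministically in $(2/\eps)^{O(1)}$
rounds, with polynomial local computation}. The same holds on a clique. Such an
algorithm can be simulated sequentially in polynomial time, so the constant $\alpha_*$
cannot be lowered unless $\mathrm{P}=\mathrm{NP}$.

\subsection{Overview of Technical Contributions}

\textbf{Overview of the solution.} We do not compute a ruling set. We solve the linear
relaxation approximately, and use the solution to select $O(n/\eps^2)$ edges on which
the relaxation has almost the same value. These edges can be collected at one node,
which runs the algorithm of \cite{HMM}. To solve the relaxation, we turn it into a
covering problem with penalties and perform $O(1/\eps^2)$ steps of projected gradient
ascent on the dual variables, which we call \textit{prices}. Each projection must lower
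the prices until no facility is offered much more than its cost, without lowering them
wastefully.

\textbf{Challenges for a deterministic algorithm.} Lowering prices in small parallel
steps is too slow. For example, the MPC algorithm of \cite{BV} for the related maximum
coverage relaxation takes polylogarithmically many rounds. The usual remedy is to solve
a random sample of the instance on one node and to argue that few constraints remain
violated, as in Clarkson's algorithm \cite{Clarkson}, sample-and-prune \cite{KMVV}, and
round compression \cite{CLMMOS}. But the quality of a sample depends on the solution
computed from it. It is not a sum of terms that nodes can evaluate on their own, so the
distributed method of conditional expectations \cite{CPS} does not apply directly.
Moreover, cheap and expensive facilities need different sampling rates. There can be
$\Theta(\log\log n)$ classes of them, all competing for the same clients. We address
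these two problems as follows.

\begin{itemize}
\item \textbf{Trying every sample.} We split facilities and clients into blocks and
replace each pair of blocks by a spectral sparsifier \cite{BSS}. A sample consists of a
few pairwise independent blocks from each side. After a quadratic regularizer is added,
the error of the sampled solution is controlled by a variance at a single point, the
unknown exact optimum. (This is the familiar stability of strongly convex problems; see
\cite{BE}.) There are fewer samples than nodes, so all of them can be solved at once. By
convexity, the average of the solutions is as good as a random one is in expectation.

\item \textbf{Nesting the samples.} A node receives one sample for each of many cost
classes and solves them from the cheapest class upward. The sample spaces grow doubly
exponentially, so there are still fewer combinations than nodes. The classes treated
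together are far apart, so the node can afford to learn exactly how the cheaper classes
affect the clients sampled for a more expensive one.
\end{itemize}

Section \ref{sec:reduction} reduces \textsc{BipartiteFacLoc} to lowering prices, given
some constant-factor solution. Section \ref{sec:comm} develops the communication tools,
and Section \ref{sec:rough} computes the constant-factor solution. The two techniques
above appear in Sections \ref{sec:sample} and \ref{sec:lower}.

\section{Reduction to the Price Lowering Problem}
\label{sec:reduction}

Let $m=\min\{n_f,n_c\}$. We call the $m$ nodes of the smaller part \textit{hubs}, taking
the facilities in case of a tie. Each part can be numbered consecutively in $O(1)$
rounds. The facilities and the clients are each divided evenly among the hubs. The hub to
which a node is assigned is its \textit{host}, and it learns all input costs of that
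node. Data are \textit{public} if every hub knows them. Section \ref{sec:comm} shows that
hosts can be set up in $O(1)$ rounds and that $Kn$ words can be made public in $O(K)$
rounds. In particular, we take the opening costs to be public.

We write $a_+=\max\{a,0\}$ and $y(X)=\sum_{i\in X}y_i$. By the metric condition, every
path from facility $i$ to client $j$ has length at least $D(i,j)$. Hence shortest paths
extend $D$ to a metric on $\F\cup\Cl$. For any metric $d$ on $\F\cup\Cl$, let
\[
\LP(d)=\min\Big\{\sum_i f_iy_i+\sum_{i,j}d(i,j)x_{ij}\;:\;
\sum_i x_{ij}=1\text{ for all }j,\ \ 0\le x_{ij}\le y_i\le 1\Big\},
\]
and let $\LP=\LP(D)\le\OPT$. We use the following result as a black box.

\begin{theorem}[{\cite[Theorem 1.1]{HMM}}]
\label{thm:hmm}
A deterministic polynomial-time algorithm, given rational opening costs and a rational
metric $d$, returns a facility location solution of cost at most $\alpha_*\LP(d)$.
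\end{theorem}

Let $k=\Theta(1/\eps)$ be a power of two that is at least a sufficiently large constant
times $1/\eps$. Constants hidden by $O(\cdot)$ do not depend on $k$. We make two
assumptions without loss of generality.

First, $m\ge k^{2048}$. Otherwise we make the whole input public in $O(m)=k^{O(1)}$
rounds and apply Theorem \ref{thm:hmm}.

Second, all costs are positive integers. To arrange this, multiply every cost by $nk$
and add $1$, which preserves the metric condition. An $(\alpha_*+\eps/2)$-approximation
for the new instance has original cost at most $(\alpha_*+\eps/2)(\OPT+1/k)$. If
$\OPT\ge1$, this is at most $(\alpha_*+\eps)\OPT$. If $\OPT=0$, it is less than $1$, so
the original cost is $0$.

\subsection{Algorithm}

Algorithm \ref{alg:main} has three stages.

\begin{algo}
\textbf{Input:} A metric instance with positive integer costs; a parameter $k$\\
\textbf{Output:} A set of facilities to open
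\begin{steps}
\item Compute $F_0$ with \textsc{RoughSolution} (Section \ref{sec:rough}). Make the
penalties $p_j$ public.
\item $\beta^0:=0$. For $s=1,\ldots,k^2$:\\
\hspace*{1em}$\hat\beta^s_e:=\min\{1,\beta^{s-1}_e+1/k\}$ for all $e$;\quad
$y^s:=\textsc{LowerPrices}(\hat\beta^s)$;\quad $\beta^s:=\hat\beta^s\ominus y^s$.
\item $y:=\frac1k\sum_s y^s$.
\item Compute $\tilde y\ge0$ whose nonzero entries are at least $1/k^2$, with
$\Cover(\tilde y)\le\Cover(y)+2P/k$ (Lemma \ref{lem:thin}).
\item Make the graph $H$ public. Apply Theorem \ref{thm:hmm} to its shortest-path metric.
\item Open the resulting facilities. Each client connects to the nearest one.
\end{steps}
\caption{\textsc{SparseFacLoc}}
\label{alg:main}
\end{algo}

\paragraph{Stage 1. (Step 1)} We compute a set $F_0$ with $\FL(F_0)=O(\LP)$. Assign each
client to a nearest member of $F_0$, called its \textit{center}. Let $C_h$ be the set of
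clients with center $h$, and discard $h$ if $C_h$ is empty. Define
\[
\theta_h=\Big\lceil \frac{f_h+2\sum_{j\in C_h}D(h,j)}{|C_h|}\Big\rceil,\qquad
p_j=D(h,j)+\theta_h\quad(j\in C_h),\qquad P=\sum_j p_j .
\]
Since all distances are at least $1$, we have $1\le P\le4\,\FL(F_0)=O(\LP)$.

Each client $j$ gives rise to $k$ \textit{elements} $e=(j,\ell)$, for $1\le\ell\le k$,
which share its host. Element $e$ has weight $\pi_e=p_j/k$ and neighborhood
$N(e)=\{i\in\F:D(i,j)\le\ell p_j/k\}$. Thus $\sum_e\pi_e=P$. For
$y\in\mathbb{R}^{\F}_{\ge0}$ let
\[
\Cover(y)=f\cdot y+\sum_e\pi_e\big(1-y(N(e))\big)_+ .
\]

\paragraph{Stage 2. (Steps 2--3)} This stage approximately minimizes $\Cover$. A
\textit{price vector} $\beta$ gives each element a price $\beta_e\in[0,1]$. For $y\ge0$
define
\begin{align*}
(\beta\ominus y)_e&=\big(\beta_e-y(N(e))\big)_+, &
\offer_i(\beta)&=\sum_{e:\,i\in N(e)}\pi_e\beta_e,\\
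\Phi(\beta)&=\tfrac12\sum_e\pi_e\beta_e^2, &
\loss(\beta,y)&=f\cdot y+\Phi(\beta\ominus y)-\Phi(\beta).
\end{align*}
Facility $i$ is \textit{overpaid} under $\beta$ if $\offer_i(\beta)>(1+1/k^2)f_i$.

To keep numbers short, let $\omega$ be the largest power of two with
$\omega\sum_if_i\le1/n^2$. A vector is \textit{on the grid} if its entries are multiples
of $\omega$ of size $n^{O(1)}$. Note that $1/k$ is a multiple of $\omega$. The procedure
\textsc{LowerPrices} of Section \ref{sec:lower} solves the following problem.

\begin{quote}
\textbf{Price Lowering.} Given a public price vector $\beta$ on the grid, compute a
public vector $y\ge0$ on the grid such that no facility is overpaid under
$\beta\ominus y$, and $\loss(\beta,y)=O(P/k^2)$.
\end{quote}

Three facts follow directly from the definitions.
\begin{itemize}
\item[(L1)] $(\beta\ominus y)\ominus y'=\beta\ominus(y+y')$, and
$\loss(\beta,y+y')=\loss(\beta,y)+\loss(\beta\ominus y,y')$.
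\item[(L2)] $\loss(\beta,y)\le f\cdot y$. So rounding $y$ up to the grid adds at most
$1/n^2$ to the loss.
\item[(L3)] $\loss(\beta,y)$ is convex in $y$. Each $\offer_i(\beta\ominus y)$ is convex
and nonincreasing in $y$.
\end{itemize}

\paragraph{Stage 3. (Steps 4--6)} We replace $y$ by a vector $\tilde y$ with no small
positive entries. The graph $H$ joins each client to its center and to the $k^2$ nearest
facilities in the support of $\tilde y$, or to all of these if there are fewer. So that
$H$ is connected, it also contains all edges at the first facility and at the first
client. Edge lengths are given by $D$. The graph has $O(k^2n)$ edges.

\subsection{Analysis}

For a metric $d$, let $N_d(v,\tau)$ be the set of facilities within distance $\tau$ of
$v$, and let
\[
G_d(y)=f\cdot y+\sum_j\int_0^{p_j}\big(1-y(N_d(j,\tau))\big)_+\,d\tau .
\]
This is the objective of the relaxation when client $j$ may stay unserved at penalty
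$p_j$. We first show that the penalties do not lower the optimum. A repair of this kind,
with different penalties, is also used in \cite{HMM}.

\begin{lemma}
\label{lem:repair}
If $d(h,j)\le D(h,j)$ for all $h\in F_0$ and $j\in C_h$, then $\LP(d)\le G_d(y)$ for
every $y\ge0$.
\end{lemma}
\begin{proof}
For each $h\in F_0$ in turn, increase $y_h$ by $\delta=(1-y(N_d(h,\theta_h)))_+$.
Suppose $j\in C_h$ and $D(h,j)\le\tau\le\theta_h-D(h,j)$. Then
$h\in N_d(j,\tau)\subseteq N_d(h,\theta_h)$, so the integrand of $j$ at $\tau$ falls by
exactly $\delta$. No integrand rises. The integrals therefore fall by at least
$\delta\sum_{j\in C_h}(\theta_h-2D(h,j))\ge\delta f_h$, and $G_d$ does not increase.

At the end, $y(N_d(j,p_j))\ge1$ for every $j$. Cap the entries of $y$ at $1$, which
changes no integrand, and assign each client to its nearest unit of $y$. The connection
cost of $j$ is then equal to its integral.
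\end{proof}

\begin{lemma}
\label{lem:cover}
$\Cover(y)\le G_D(y)\le\Cover(y)+P/k$ for all $y\ge0$. Also,
$\min_y\Cover(y)\le\LP\le P$.
\end{lemma}
\begin{proof}
Each integrand of $G_D$ is nonincreasing with values in $[0,1]$, and $\Cover$ replaces
its integral by the right Riemann sum on $k$ equal intervals. This proves the first
claim. In a feasible solution $(x,y)$ of the relaxation, client $j$ pays
\[
\int_0^\infty\sum_{i:\,D(i,j)>\tau}x_{ij}\,d\tau
\ \ge\ \int_0^{p_j}\big(1-y(N_D(j,\tau))\big)_+\,d\tau .
\]
Hence $\min_y G_D(y)\le\LP$. Finally, $\LP\le G_D(0)=P$ by Lemma \ref{lem:repair}.
\end{proof}

\begin{lemma}
\label{lem:ascent}
The vector $y$ of Step 3 satisfies $\Cover(y)\le\LP+O(P/k)$.
\end{lemma}
\begin{proof}
No facility is overpaid under any $\beta^s$. Let $y^\circ$ minimize $\Cover$. Since
$\beta^s_e\le\beta^s_e\,y^\circ(N(e))+(1-y^\circ(N(e)))_+$, Lemma \ref{lem:cover} gives
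\begin{equation}
\label{eq:dual}
\pi\cdot\beta^s\le\sum_iy^\circ_i\,\offer_i(\beta^s)+\sum_e\pi_e\big(1-y^\circ(N(e))\big)_+
\le(1+1/k^2)\,\Cover(y^\circ)\le\LP+P/k^2 .
\end{equation}
Let $u^s_e=\beta^{s-1}_e+1/k-\hat\beta^s_e\ge0$ be the amount cut off in Step 2. Then
$y^s(N(e))+u^s_e\ge\beta_e^{s-1}+1/k-\beta^s_e$. Summing over the $k^2$ values of $s$ and
dividing by $k$, we get $(1-y(N(e)))_+\le\frac1k+\frac1k\sum_su^s_e$. Therefore
\begin{equation}
\label{eq:primal}
\Cover(y)\le\frac Pk+\frac1k\sum_s\big(f\cdot y^s+\pi\cdot u^s\big).
\end{equation}
If $u^s_e>0$ then $\hat\beta^s_e=1$. So in all cases
$\frac12(\hat\beta^s_e)^2+u^s_e\le\frac12(\beta^{s-1}_e+1/k)^2$. Combining this with
$\loss(\hat\beta^s,y^s)=O(P/k^2)$ gives
\[
f\cdot y^s+\pi\cdot u^s\le\Phi(\beta^{s-1})-\Phi(\beta^s)
+\frac1k\,\pi\cdot\beta^{s-1}+O(P/k^2).
\]
Substitute this into \eqref{eq:primal} and apply \eqref{eq:dual}. The terms in $\Phi$
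telescope to at most $\Phi(\beta^0)=0$.
\end{proof}

\begin{lemma}
\label{lem:thin}
Step 4 can be carried out deterministically in $O(1)$ rounds.
\end{lemma}
\begin{proof}
If $y_i\ge1/k^2$, let $\tilde y_i=y_i$. Otherwise let $\tilde y_i$ be $1/k^2$ with
probability $k^2y_i$, and $0$ with the remaining probability. Make these choices pairwise
independently. The probabilities are dyadic with $O(\log n)$ bits, so a seed of
$O(\log n)$ bits suffices.

Fix $e$, and put $\mu=y(N(e))$ and $X=\tilde y(N(e))$. Then $X$ has mean $\mu$ and
variance at most $\mu/k^2$. If $\mu\le1$, then
$\E(1-X)_+\le(1-\mu)+\E|X-\mu|\le(1-\mu)+1/k$. If $\mu>1$, then
$\E(1-X)_+\le\E|1-X/\mu|\le1/k$. Thus $\E\,\Cover(\tilde y)\le\Cover(y)+P/k$. Given the
seed, each term of $\Cover(\tilde y)$ can be evaluated by a host. Lemma \ref{lem:seed}
below finds a seed that exceeds the expectation by at most $1/n\le P/k$.
\end{proof}

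\begin{theorem}
\label{thm:reduction}
Algorithm \ref{alg:main} opens a set of cost at most $(\alpha_*+O(1/k))\LP$. It calls
\textsc{RoughSolution} once and \textsc{LowerPrices} $k^2$ times, and uses $O(k^3)$
further rounds.
\end{theorem}
\begin{proof}
Let $d$ be the shortest-path metric of $H$. Then $d\ge D$, with equality on the edges of
$H$. We claim that $G_d(\tilde y)=G_D(\tilde y)$. If $N_D(j,\tau)$ contains at most $k^2$
facilities of the support of $\tilde y$, they are all adjacent to $j$ in $H$, and the two
integrands agree. Otherwise it contains $k^2$ such facilities that are adjacent to $j$,
and both integrands are zero. Lemmas \ref{lem:repair}--\ref{lem:thin} now give
\[
\LP(d)\le G_D(\tilde y)\le\Cover(y)+3P/k\le\LP+O(P/k)=(1+O(1/k))\,\LP .
\]
The set found in Step 5 costs at most $\alpha_*\LP(d)$ under $d$, and no more under $D$.

Making a price vector public takes $O(k)$ rounds, and making $H$ public takes $O(k^2)$.
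All hubs then compute the same set. In $O(1)$ more rounds each facility learns whether it
is open and tells the clients.
\end{proof}

\section{Communication on a Bipartite Network}
\label{sec:comm}

This section adapts three standard tools to the hubs: routing with a known pattern
\cite{DLP}, the method of conditional expectations \cite{CPS}, and repeated local
sparsification, as used for spanning forests in \cite{Korhonen}. All of them are
deterministic and use polynomial local computation.

\subsection{Routing and Seed Selection}

\begin{lemma}
\label{lem:route}
Let $K\ge1$ be an integer. Suppose that each hub holds at most $Kn$ words and must
receive at most $Kn$ words, where a word may have many recipients. If the pattern of
holders and recipients is public, all words can be delivered in $O(K)$ rounds.
\end{lemma}
\begin{proof}
Suppose first that each word has one recipient. The words form a bipartite multigraph
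between senders and recipients, of maximum degree at most $Kn$. By K\"onig's theorem it
has a proper edge coloring with $Kn$ colors, and all hubs compute the same one. Take the
colors in batches of $n-m\ge n/2$, and give each color of a batch its own node in the
larger part. Each word is sent, with its destination, to the node of its color, which
forwards it. A batch takes two rounds.

In general, list all (word, recipient) pairs, sorted by word. Cut the list into $m$
segments of at most $Kn$ pairs, one for each hub. First send every word to the hubs whose
segments mention it. Extra copies arise only at the $m-1$ cuts, so each hub sends at most
$Kn+m$ words. Then let every hub serve the pairs of its segment. Both steps are instances
of the first case.
\end{proof}

Lemma \ref{lem:route} has three consequences. First, hosts can be set up in $O(1)$
rounds, because every connection cost is known to a hub and each host needs $O(n)$ costs.
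(If the hubs are the clients, each facility sends them its opening cost.) Second, any
$Kn$ words held by the hubs can be made public in $O(K)$ rounds, after the hubs tell each
other how many they hold. Third, if each hub holds a vector of $O(n)$ one-word integers,
the sum of the vectors can be made public in $O(1)$ rounds: each hub collects and adds up
a $1/m$ share of the coordinates.

\begin{lemma}
\label{lem:seed}
Let $\sigma$ be a uniformly random string of $O(\log n)$ bits. Let
$Z(\sigma)=\sum_uZ_u(\sigma)$, where hub $u$ can compute the rational number
$Z_u(\sigma)\in[0,n^{O(1)}]$ in polynomial time. In $O(1)$ rounds the hubs can agree on a
string $\sigma$ with $Z(\sigma)\le\E Z+1/n$. Up to $\sqrt n$ such problems can be solved
simultaneously.
\end{lemma}
\begin{proof}
Fix $\sigma$ in $c=O(1)$ chunks of $\lceil\frac12\log_2n\rceil$ bits. For each value of
the next chunk, hub $u$ computes the conditional expectation of $Z_u$ by enumeration and
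rounds it up to a multiple of $1/(cn^2)$. The hubs add up these vectors, which have
$O(n)$ coordinates over all the problems, and choose a value with the least sum. Each
chunk raises the conditional expectation of $Z$ by at most $1/(cn)$.
\end{proof}

We apply this lemma to seeds that describe a polynomial of degree at most three over a
field of size $2^{\Theta(\log n)}$. Its values are $4$-wise independent uniform bit
strings.

\subsection{Sparsification}

For a nonnegative matrix $M$, let $Q_M(x,z)=\sum_{i,e}M_{ie}(x_i-z_e)^2$. This is the
Laplacian form of the bipartite graph with weights $M$. An \textit{$\eta$-sparsifier} of
$M$ is a nonnegative matrix $\tilde M$, supported within the support of $M$, such that
$(1-\eta)Q_M\le Q_{\tilde M}\le(1+\eta)Q_M$ for all real $x,z$. For $0<\eta<1$, Batson,
Spielman and Srivastava \cite{BSS} construct in deterministic polynomial time an
$\eta$-sparsifier with $O(v/\eta^2)$ nonzero entries, where $v$ is the number of rows
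plus the number of columns.

From now on let $\nu=kn$. There are at most $\nu$ facilities, at most $\nu$ elements, and
at most $\nu m$ facility--element pairs.

\begin{lemma}
\label{lem:sparsify}
Consider at most $m$ nonnegative matrices with at most $\nu m$ entries in total, zeros
included. Suppose that the entries are one-word rationals, stored $O(\nu)$ per hub in a
public arrangement. Suppose that each matrix has a public parameter $t\le n$, a
sufficiently large power of four, such that it has at most $4\nu/t^4$ rows and columns
together and at most $\nu t^{65}$ nonzero entries. Then in $O(k)$ rounds the hubs can
compute, for each matrix, a $t^{-1/2}$-sparsifier with $O(\nu/t^3)$ nonzero entries.
These are stored as lists, $O(\nu)$ words per hub, in a public arrangement.
\end{lemma}
\begin{proof}
Represent each matrix by a list of entries. In a \textit{pass}, we cut each list into
pieces of length $\nu$, the last possibly shorter. There are at most $2m$ pieces, and a
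greedy assignment gives every hub pieces of total length at most $2\nu$. Each hub
receives its pieces, shortens them, and makes their new lengths public. The pattern of
the next pass is thus public, and a pass takes $O(k)$ rounds by Lemma \ref{lem:route}.

A preliminary pass only discards zeros. In each of $34$ further passes, every piece is
replaced by an $\eta'$-sparsifier with $O(\nu/t^3)\le\nu/(2t^2)$ entries, where
$\eta'=t^{-1/2}/100$. To keep entries short, let $\mu$ be the largest power of two not
exceeding the least entry of the piece. We compute an $(\eta'/2)$-sparsifier and round
its entries up to multiples of $\eta'\mu/2$. This adds at most $\eta'/2$ times the form
of the piece. Over a constant number of passes, entries keep $O(\log n)$ bits.

A list of length $\ell\ge\nu$ shrinks in one pass to length at most $\ell/t^2$, and no
list grows. So after $33$ passes every list is a single piece, and the last pass leaves
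$O(\nu/t^3)$ entries. Since $Q_M$ is additive in $M$, the final form is between
$(1-\eta')^{34}\ge1-t^{-1/2}$ and $(1+\eta')^{34}\le1+t^{-1/2}$ times the original one.
\end{proof}

\section{Computing a Constant-Factor Solution}
\label{sec:rough}

We now compute the set $F_0$. Its approximation factor affects only the choice of $k$.
Like \cite{BHP,HP13}, we start from the radii of Mettu and Plaxton \cite{MP}. The
inverse-square-root sampling rate is borrowed from the ruling set algorithms of
\cite{BHP,CKPU,GP}, but we never build a conflict graph.

\subsection{Algorithm}

The radius $r_i$ of facility $i$ is defined by $\sum_j(r_i-D(i,j))_+=f_i$. For a client
$j$, define the following.
\begin{itemize}
\item $\rho_j$ is the least power of two such that $\max\{r_i,D(i,j)\}\le\rho_j$ for some
facility $i$, and $\varphi(j)$ is a cheapest such facility.
\item $B_j=\{j'\in\Cl:D(\varphi(j),j')\le\rho_j\}$.
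\item $s_j\ge1$ is the least power of two with $f_{\varphi(j)}\le\rho_js_j^2$.
\end{itemize}
We have $j\in B_j$ and $f_{\varphi(j)}\le\rho_j|B_j|$, and so $|B_j|\ge s_j^2/4$. Every
$j'\in B_j$ satisfies $\rho_{j'}\le\rho_j$ and $D(j,j')\le2\rho_j$.

Call $j$ \textit{regular} if $\rho_{j'}=\rho_j$ for all $j'\in B_j$. In that case
$\varphi(j)$ is among the facilities from which $\varphi(j')$ is chosen, so
$s_{j'}\le s_j$ for all $j'\in B_j$. It follows that
$\sum_{j'\in B_j}s_{j'}^{-2}\ge1/4$. For regular $j$, let $A_j$ be the shortest prefix of
$B_j$, in index order, with $\mu_j:=\sum_{j'\in A_j}s_{j'}^{-2}\ge1/4$. Then
$\mu_j\le5/4$. Let $j^*$ be a member of $A_j$ with the least $s$-value.

\begin{algo}
\textbf{Input:} A metric instance with positive integer costs\\
\textbf{Output:} A public set $F_0\subseteq\F$
\begin{steps}
\item Make $r_i$, and then $\rho_j$, $\varphi(j)$ and $s_j$, public. The host of
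$\varphi(j)$ determines whether $j$ is regular, and if so computes $A_j$ and makes $j^*$
public.
\item A seed defines a set $S$ that contains each client $j$ with probability $1/s_j$,
$4$-wise independently. A regular client $j$ \textit{fails} if
$X_j:=\sum_{j'\in A_j\cap S}1/s_{j'}<1/8$. A \textit{candidate} is a regular client in
$S$ that does not fail. Fix the seed as in the proof of Theorem \ref{thm:rough}.
\item Make public the failed clients, the candidates, and $A_j\cap S$ for every candidate
$j$.
\item Greedily choose a maximal set $T$ of candidates whose sets $A_j\cap S$ are pairwise
disjoint.
\item $F_0:=\{\varphi(j^*): j\in T\text{ or }j\text{ fails}\}$.
\end{steps}
\caption{\textsc{RoughSolution}}
\label{alg:rough}
\end{algo}

\subsection{Analysis}

\begin{lemma}
\label{lem:rho}
$\sum_j\rho_j\le2\,\LP$.
\end{lemma}
\begin{proof}
For all $i$ and $j$ we have $\rho_j/2<\max\{r_i,D(i,j)\}=D(i,j)+(r_i-D(i,j))_+$. Take an
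optimal solution $(x,y)$ of the relaxation, multiply by $x_{ij}$, and sum. Since
$x_{ij}\le y_i$, the second terms contribute at most $\sum_if_iy_i$.
\end{proof}

\begin{lemma}
\label{lem:near}
For every seed, each client $j$ is within distance $9\rho_j$ of $F_0$.
\end{lemma}
\begin{proof}
We use induction on $\rho_j$. If $j$ fails or $j\in T$, then
$D(\varphi(j^*),j)\le3\rho_j$. If $j$ is a candidate, then $A_j$ meets $A_{j'}$ for some
$j'\in T$. Hence $\rho_{j'}=\rho_j$, and $j$ is within $4\rho_j+3\rho_j$ of $F_0$. If $j$
is not regular, some $j'\in B_j$ has $\rho_{j'}\le\rho_j/2$. By induction, $j$ is then
within $2\rho_j+9\rho_j/2<7\rho_j$ of $F_0$.

Any other client $j$ is regular and does not fail, so there is some $j'\in A_j\cap S$.
This $j'$ has $\rho_{j'}=\rho_j$ and falls under one of the preceding cases. So $j$ is
within $2\rho_j+7\rho_j$ of $F_0$.
\end{proof}

\begin{lemma}
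\label{lem:roughcost}
Let
\[
Z_1=\sum_{j\text{ fails}}f_{\varphi(j^*)}+8\sum_{j\in S}\rho_js_j,\qquad
Z_2=\sum_{j\text{ candidate}}|A_j\cap S| .
\]
The opening cost of $F_0$ is at most $Z_1$. Moreover, $\E Z_1=O(\sum_j\rho_j)$ and
$\E Z_2=O(n_c)$.
\end{lemma}
\begin{proof}
For $j\in T$ we have $X_j\ge1/8$, and so
\[
f_{\varphi(j^*)}\le\rho_js_{j^*}^2\le8\sum_{j'\in A_j\cap S}\rho_js_{j^*}^2/s_{j'}
\le8\sum_{j'\in A_j\cap S}\rho_{j'}s_{j'} .
\]
The sets $A_j\cap S$ with $j\in T$ are disjoint, which proves the first claim.

Let $j$ be regular. Then $X_j$ has mean $\mu_j\ge1/4$ and is a sum of $4$-wise
independent terms in $[0,1/s_{j^*}]$. Its variance $V$ is at most
$\mu_j/s_{j^*}\le5/(4s_{j^*})$. Therefore
$\E(X_j-\mu_j)^4\le V/s_{j^*}^2+3V^2\le6/s_{j^*}^2$. By Markov's inequality, $j$ fails
with probability at most $6\cdot8^4/s_{j^*}^2$, so it contributes $O(\rho_j)$ in
expectation to the first sum in $Z_1$. The second term of $Z_1$ has expectation
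$8\sum_j\rho_j$.

Finally, $1/s_{j'}\le s_j/s_{j'}^2$ for $j'\in A_j$. By pairwise independence, the
expected contribution of $j$ to $Z_2$ is at most $(1+s_j\mu_j)/s_j\le9/4$.
\end{proof}

\begin{theorem}
\label{thm:rough}
Algorithm \ref{alg:rough} deterministically computes a set $F_0$ with $\FL(F_0)=O(\LP)$
in $O(1)$ rounds.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:seed} to $Z=Z_1/\sum_j\rho_j+Z_2/n_c$. The terms of client $j$ are
evaluated by the host of $\varphi(j)$. By Lemma \ref{lem:roughcost}, the chosen seed has
$Z=O(1)$. So Step 3 makes only $O(n)$ words public, and Lemmas
\ref{lem:rho}--\ref{lem:roughcost} bound the cost.
\end{proof}

\section{Lowering Prices from a Small Sample}
\label{sec:sample}

In this section we consider one set of facilities and show that a sample from a small
space removes most of their overpayment. The implementation on the network is left to
Section \ref{sec:lower}. Let $R\ge2$ be a power of two with $R^{128}\le m$, and put
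\[
\lambda=R^{-8},\qquad t=R^{32},\qquad g=t^4=R^{128}.
\]
We are given a set $I$ of facilities, weights $w_i>0$ for $i\in I$, and a set $L$ of
elements, such that
\begin{itemize}
\item[(A1)] $w(N(e)\cap I)\le1$ for all $e\in L$;
\item[(A2)] $\sum_{e\in L:\,i\in N(e)}\pi_e\ge f_i$ for all $i\in I$;
\item[(A3)] $f_i\ge g^2P/n_f$ for all $i\in I$, and $\sum_{i\in I}w_if_i\le P$.
\end{itemize}
Define the $I\times L$ matrix $M$ by $M_{ie}=w_i\pi_e$ if $i\in N(e)$, and $M_{ie}=0$
otherwise. Let $a_i$ be the sum of row $i$, and let $c_i=w_if_i$. By (A1), column $e$
sums to at most $\pi_e$, and so $\sum_ia_i\le P$. By (A2), $0<c_i\le a_i$. We write
$M(i,Y)$ and $M(X,e)$ for partial row and column sums. Throughout the section, $i$ ranges
over $I$ and $e$ over $L$.

\subsection{Algorithm}

\paragraph{Blocks.} Let $I_0=\{i:w_i>1/g\}$ and $L_0=\{e:\pi_e>gP/n_f\}$. These
facilities and elements will belong to every sample. Both sets have size at most $n_f/g$,
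the first by (A3).

We split the other facilities into blocks $I_1,\ldots,I_g$ with the cyclic-shift hashing
of \cite{HP13}. That is, we cut them into consecutive groups of $g$ (the last possibly
smaller) and map each group injectively to the blocks by a cyclic shift. The shifts are
uniform and pairwise independent. The other elements are split into $L_1,\ldots,L_g$ in
the same way. Every block has size at most $2\nu/g$, and two given facilities, or two
given elements, are hashed to the same block with probability at most $1/g$. The blocks
are \textit{balanced} if
\[
\Psi:=\sum_i\frac1{a_i}\sum_{v=1}^gM(i,L_v)^2+\sum_e\frac1{\pi_e}\sum_{u=1}^gM(I_u,e)^2
\ \le\ \frac{5P}{g}.
\]
Lemma \ref{lem:balance} shows that balanced blocks exist, and we fix such blocks. Let
$\tilde M$ be obtained by replacing each submatrix $M[I_u,L_v]$, for $0\le u,v\le g$, by
a $t^{-1/2}$-sparsifier. Neither the blocks nor $\tilde M$ depend on any prices.

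\paragraph{Samples.} Identify $\{1,\ldots,g\}$ with the field of order $g$, and fix
distinct field elements $\zeta_1,\ldots,\zeta_t$. A \textit{sample} is a tuple
$\sigma=(\sigma_1,\sigma_2,\sigma_3,\sigma_4)$ of field elements, so there are $g^4$
samples. It defines multipliers
\[
\kappa_i=\frac gt\,\big|\{\ell:i\in I_{\sigma_1+\sigma_2\zeta_\ell}\}\big|\quad(i\notin I_0),
\qquad
\kappa_e=\frac gt\,\big|\{\ell:e\in L_{\sigma_3+\sigma_4\zeta_\ell}\}\big|\quad(e\notin L_0),
\]
and $\kappa=1$ on $I_0$ and $L_0$. A facility or element is \textit{sampled} if its
multiplier is positive.

\begin{algo}
\textbf{Input:} A sample $\sigma$; a price vector $\beta$ that vanishes outside $L$\\
\textbf{Output:} A vector $y\ge0$ supported on the sampled facilities
\begin{steps}
\item Compute the minimizer $\hat x\ge0$, indexed by the sampled facilities, of
\[
\sum_i\kappa_i\Big(c_ix_i+\frac\lambda2a_ix_i^2\Big)+
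\frac12\sum_e\kappa_e\pi_e\Big(\beta_e-\frac1{\pi_e}\sum_i\kappa_i\tilde M_{ie}x_i\Big)_+^2 .
\]
\item Return $y_i=\kappa_iw_i\hat x_i$, rounded up to the grid.
\end{steps}
\caption{\textsc{SolveSample} (run locally by one hub)}
\label{alg:sample}
\end{algo}

Algorithm \ref{alg:sample} reads at most $(t+1)^2$ of the sparsifiers, and only the
prices of sampled elements. With one slack variable per element, Step 1 is a convex
quadratic program with rational data. Such programs can be solved exactly in polynomial
time \cite{KTK}.

\subsection{Analysis}

\begin{lemma}
\label{lem:balance}
Over the choice of the shifts, $\E\Psi\le4P/g$.
\end{lemma}
\begin{proof}
For $e\notin L_0$, (A3) gives $\pi_e\le f_i/g$, and so $M_{ie}\le c_i/g\le a_i/g$. Hence
\[
\E\sum_{v=1}^gM(i,L_v)^2\le\sum_{e\notin L_0}M_{ie}^2+\frac{a_i^2}g\le\frac{2a_i^2}g .
\]
For $i\notin I_0$ we have $M_{ie}\le\pi_e/g$, and in the same way
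$\E\sum_{u=1}^gM(I_u,e)^2\le2\pi_e^2/g$. Now use $\sum_ia_i\le P$ and $\sum_e\pi_e\le P$.
\end{proof}

In the rest of the section, expectations are over a uniformly random sample. Every
multiplier has mean $1$, and the facility multipliers are independent of the element
multipliers. The $t$ blocks chosen on each side are uniform and pairwise independent. So
for any fixed numbers $h_i$,
\begin{equation}
\label{eq:var}
\mathrm{Var}\Big(\sum_i\kappa_ih_i\Big)\le\frac gt\sum_{u=1}^gh(I_u)^2,
\end{equation}
and likewise for elements.

\begin{lemma}
\label{lem:residual}
Fix $x\in[0,1/\lambda]^I$ and $z\in[0,1]^L$, and let
\[
U_i=\sum_e(\kappa_e\tilde M_{ie}-M_{ie})z_e,\qquad
V_e=\sum_i(\kappa_i\tilde M_{ie}-M_{ie})x_i,\qquad
W_e=\sum_i(\kappa_i-1)M_{ie}x_i .
\]
Then
\[
\sum_i\frac{\E U_i^2}{a_i}\le\frac{21P}t,\qquad
\sum_e\frac{\E V_e^2}{\pi_e}\le\frac{21P}{t\lambda^2},\qquad
\sum_e\frac{\E W_e^2}{\pi_e}\le\frac{5P}{t\lambda^2}.
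\]
\end{lemma}
\begin{proof}
Let $\eta=t^{-1/2}$. By additivity, $\tilde M$ is an $\eta$-sparsifier of $M$. For all
real vectors $\xi,\chi$ we have $4\,\xi^TM\chi=Q_M(\xi,-\chi)-Q_M(\xi,\chi)$, and the
same for $\tilde M$. Therefore
\[
|\xi^T(\tilde M-M)\chi|\le\frac\eta4\big(Q_M(\xi,-\chi)+Q_M(\xi,\chi)\big)
\le\frac\eta2\Big(\sum_ia_i\xi_i^2+\sum_e\pi_e\chi_e^2\Big).
\]
So the matrix with entries $(\tilde M_{ie}-M_{ie})/\sqrt{a_i\pi_e}$ has operator norm at
most $\eta$. Since $\E U=(\tilde M-M)z$ and $\E V=(\tilde M-M)^Tx$, it follows that
\[
\sum_i\frac{(\E U_i)^2}{a_i}\le\eta^2\sum_e\pi_ez_e^2\le\frac Pt,\qquad
\sum_e\frac{(\E V_e)^2}{\pi_e}\le\eta^2\sum_ia_ix_i^2\le\frac P{t\lambda^2}.
\]
Evaluating the sparsifier of one pair of blocks at a coordinate vector shows that
$\tilde M(i,L_v)\le2M(i,L_v)$ and $\tilde M(I_u,e)\le2M(I_u,e)$. By \eqref{eq:var} and
balance, $\sum_i\mathrm{Var}(U_i)/a_i\le4(g/t)\Psi\le20P/t$. In the same way,
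$\sum_e\mathrm{Var}(V_e)/\pi_e\le20P/(t\lambda^2)$. Finally, $W_e$ has mean zero, and
\eqref{eq:var} gives $\sum_e\mathrm{Var}(W_e)/\pi_e\le g\Psi/(t\lambda^2)$.
\end{proof}

Fix a price vector $\beta$ that vanishes outside $L$. We compare $\hat x$ with the
solution of the full program, which is never computed. Let $x^*\ge0$ minimize
\[
\sum_i\Big(c_ix_i+\frac\lambda2a_ix_i^2\Big)+
\frac12\sum_e\pi_e\Big(\beta_e-\frac1{\pi_e}\sum_iM_{ie}x_i\Big)_+^2 .
\]
Define $z^*$ and $\hat z$ by the equations on the right below. The equations on the left
are then the first-order optimality conditions. The second line concerns sampled $i$ and
$e$.
\begin{align}
\lambda a_ix^*_i&=\Big(\sum_eM_{ie}z^*_e-c_i\Big)_+, &
\pi_ez^*_e&=\Big(\pi_e\beta_e-\sum_iM_{ie}x^*_i\Big)_+,\label{eq:kkt}\\
\lambda a_i\hat x_i&=\Big(\sum_e\kappa_e\tilde M_{ie}\hat z_e-c_i\Big)_+, &
\pi_e\hat z_e&=\Big(\pi_e\beta_e-\sum_i\kappa_i\tilde M_{ie}\hat x_i\Big)_+.\label{eq:kkthat}
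\end{align}
In particular $z^*\in[0,1]^L$ and $x^*\in[0,1/\lambda]^I$. Also
$\hat x_i\le2g/\lambda$, so the output of Algorithm \ref{alg:sample} has entries of size
$n^{O(1)}$. We regard $z^*$ as a price vector that vanishes outside $L$. Comparing $x^*$
with $x=0$ gives
\begin{equation}
\label{eq:ideal}
c\cdot x^*+\frac\lambda2\sum_ia_i(x^*_i)^2+\Phi(z^*)\le\Phi(\beta)\le\frac P2 .
\end{equation}

The next lemma is the reason that pairwise independence suffices. Although $\hat x$
depends on the sample in a complicated way, Lemma \ref{lem:residual} is needed only at
the fixed pair $(x^*,z^*)$.

\begin{lemma}
\label{lem:stable}
$\E\sum_i\kappa_ia_i|\hat x_i-x^*_i|\le7P/R^4$.
\end{lemma}
\begin{proof}
Define $U$ and $V$ as in Lemma \ref{lem:residual} for $x=x^*$ and $z=z^*$. For sampled
$i$ and $e$, let $\xi_i=\hat x_i-x^*_i$ and $\chi_e=\hat z_e-z^*_e$. All real $r,s$
satisfy $(r_+-s_+)^2\le(r_+-s_+)(r-s)$. Applied to \eqref{eq:kkt} and \eqref{eq:kkthat},
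this gives
\[
\lambda a_i\xi_i^2\le\xi_i\Big(\sum_e\kappa_e\tilde M_{ie}\chi_e+U_i\Big),\qquad
\pi_e\chi_e^2\le-\chi_e\Big(\sum_i\kappa_i\tilde M_{ie}\xi_i+V_e\Big).
\]
Multiply these by $\kappa_i$ and $\kappa_e$ respectively, and add them all. The terms
$\kappa_i\kappa_e\tilde M_{ie}\xi_i\chi_e$ cancel, leaving
\[
\Gamma:=\lambda\sum_i\kappa_ia_i\xi_i^2+\sum_e\kappa_e\pi_e\chi_e^2
\le\sum_i\kappa_iU_i\xi_i-\sum_e\kappa_eV_e\chi_e .
\]
By the Cauchy--Schwarz inequality,
\[
\Gamma\le\sum_i\frac{\kappa_iU_i^2}{\lambda a_i}+\sum_e\frac{\kappa_eV_e^2}{\pi_e}.
\]
Now $U_i$ depends only on the element multipliers, so it is independent of $\kappa_i$.
Likewise $V_e$ is independent of $\kappa_e$. Lemma \ref{lem:residual} therefore gives
$\E\Gamma\le42P/(t\lambda^2)$. Using Cauchy--Schwarz again, and $t\lambda^3=R^8$,
\[
\E\sum_i\kappa_ia_i|\xi_i|\le\Big(\E\sum_i\kappa_ia_i\Big)^{1/2}
\Big(\frac{\E\Gamma}\lambda\Big)^{1/2}\le P\sqrt{\frac{42}{t\lambda^3}}\le\frac{7P}{R^4}.
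\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:sample}
Assume (A1)--(A3) and that the blocks are balanced. For every fixed price vector $\beta$
that vanishes outside $L$, the output $y$ of Algorithm \ref{alg:sample} on a uniformly
random sample satisfies
\[
\E\,\loss(\beta,y)\le\frac{16P}{R^4},\qquad
\E\sum_{i\in I}w_i\big(\offer_i(\beta\ominus y)-f_i\big)_+\le\frac{9P}{R^4}.
\]
\end{theorem}
\begin{proof}
Rounding up raises no offer and adds at most $1/n^2\le P/R^4$ to the loss. So consider
the unrounded vector $y$, and let $\beta'=\beta\ominus y$. For $e\in L$ we have
$\pi_ey(N(e))=\sum_i\kappa_iM_{ie}\hat x_i$. With $W$ defined for $x=x^*$, it follows
that
\[
\Lambda:=\sum_e\pi_e|\beta'_e-z^*_e|\le\sum_i\kappa_ia_i|\hat x_i-x^*_i|+\sum_e|W_e| .
\]
By Cauchy--Schwarz and Lemma \ref{lem:residual},
$\E\sum_e|W_e|\le P\sqrt{5/(t\lambda^2)}\le P/R^4$. With Lemma \ref{lem:stable}, this
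gives $\E\Lambda\le8P/R^4$.

Since $c_i\le a_i$, Lemma \ref{lem:stable} also gives
$\E(f\cdot y)=\E\sum_i\kappa_ic_i\hat x_i\le c\cdot x^*+7P/R^4$. Prices lie in $[0,1]$,
so $\Phi(\beta')\le\Phi(z^*)+\Lambda$. By \eqref{eq:ideal}, the expected loss before
rounding is at most $15P/R^4$.

For the second bound, note that $w_i\,\offer_i(\beta')=\sum_eM_{ie}\beta'_e$. Column $e$
of $M$ sums to at most $\pi_e$, so \eqref{eq:kkt} gives
\[
\sum_iw_i\big(\offer_i(\beta')-f_i\big)_+\le\lambda\sum_ia_ix^*_i+\Lambda .
\]
By \eqref{eq:ideal}, $\sum_ia_i(x_i^*)^2\le P/\lambda$. Hence
$\lambda\sum_ia_ix_i^*\le\lambda\sqrt{P\cdot P/\lambda}=P/R^4$.
\end{proof}

\section{Lowering Prices for All Facilities}
\label{sec:lower}

We now solve the Price Lowering problem. Condition (A3) allows a large $R$ only for
expensive facilities. Cheap facilities make slower progress, but they also need less of
it, because we can afford to buy many of them outright. The two effects balance, and
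every class needs the same constant number of phases.

\subsection{Algorithm}

Let $\Delta_i=n_ff_i/P$. Put $R_1=k^2$ and $R_{b+1}=R_b^2$, and let $b^*$ be the largest
index with $R_{b^*}^{1024}\le m$. It exists because $m\ge k^{2048}$, and it satisfies
$m<R_{b^*}^{2048}$. Partition the facilities into \textit{classes}
\begin{align*}
\F_0&=\{i:\Delta_i<R_1^{1024}\},\\
\F_b&=\{i:R_b^{1024}\le\Delta_i<R_b^{2048}\}\qquad(1\le b<b^*),\\
\F_{b^*}&=\{i:\Delta_i\ge R_{b^*}^{1024}\}.
\end{align*}
For class $b\ge1$ we use Section \ref{sec:sample} with $R=R_b$, and we write $t_b$ and
$g_b$ for its parameters.

Algorithm \ref{alg:lower} maintains current prices $\beta$. An element is \textit{live}
if its price is positive. To \textit{buy} a public vector $v\ge0$ means to round it up to
the grid, replace $\beta$ by $\beta\ominus v$, and make the new prices and the set of
overpaid facilities public. The hosts do this in $O(k)$ rounds. Prices only fall, so a
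facility that is not overpaid never becomes overpaid. The weights in Step 2 grow
geometrically on the facilities that stay overpaid, as in Clarkson's reweighting
\cite{Clarkson}.

\begin{algo}
\textbf{Input:} A public price vector $\beta$ on the grid\\
\textbf{Output:} The sum of all vectors bought
\begin{steps}
\item For each residue modulo $12$ in turn, let $\mathcal B$ be the set of
$b\in\{1,\ldots,b^*\}$ with that residue, and run Steps 2--5 (a \textit{phase}) for
$q=0,1,\ldots,2049$.
\item \quad For each $b\in\mathcal B$ and each overpaid $i\in\F_b$, let
$w_i=\min\{1,R_b^{q-1}/\Delta_i\}$. Let $w_i=0$ elsewhere. Buy $w$.
\item \quad Let $L$ be the set of live elements, and $I^b$ the set of facilities of
$\F_b$ that are still overpaid. For all $b\in\mathcal B$, compute balanced blocks and
sparsifiers for $(I^b,w,L)$.
\item \quad Give each tuple $\sigma=(\sigma^b)_{b\in\mathcal B}$ of samples, one per
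class, to a different hub. For $b\in\mathcal B$ in increasing order, this hub computes
\[
y^b(\sigma):=\textsc{SolveSample}\big(\sigma^b,\beta^b(\sigma)\big),\qquad\text{where }
\beta^b(\sigma)=\beta\ominus\sum_{b'\in\mathcal B,\ b'<b}y^{b'}(\sigma).
\]
\item \quad Buy the average of $\sum_{b\in\mathcal B}y^b(\sigma)$ over all tuples
$\sigma$.
\item Buy the vector with entries $\min\{1,1/(k^2\Delta_i)\}$ on $\F_0$ and $0$
elsewhere.
\item Let $J$ consist of $\F_0$ and the overpaid facilities of $\F_{b^*}$. Make
$N(e)\cap J$ public for every live $e$. Buy a minimizer of $\loss(\beta,v)$ over the
vectors $v\ge0$ supported on $J$.
\end{steps}
\caption{\textsc{LowerPrices}}
\label{alg:lower}
\end{algo}

\subsection{Analysis}

\begin{lemma}
\label{lem:phase}
Suppose that at the start of phase $q$, each class $b\in\mathcal B$ has at most
$n_f/R_b^q$ overpaid facilities. Then each triple $(I^b,w,L)$ satisfies (A1)--(A3), the
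purchases of the phase have total loss $O(P/k^2)$, and afterwards each class
$b\in\mathcal B$ has at most $n_f/R_b^{q+1}$ overpaid facilities.
\end{lemma}
\begin{proof}
In Step 2, each overpaid $i\in\F_b$ has $w_if_i\le R_b^{q-1}P/n_f$. So the part of $w$ in
class $b$ costs at most $P/R_b$. As $\sum_b1/R_b\le2/k^2$, (L2) bounds the loss of this
step by $O(P/k^2)$.

Now let $\beta$ denote the prices after Step 2. A live element has $w(N(e))<1$, which
gives (A1). Condition (A2) holds because the facilities of $I^b$ are overpaid and prices
are at most $1$. Condition (A3) follows from $\Delta_i\ge R_b^{1024}\ge g_b^2$ and the
cost bound above. A facility with $w_i=1$ has no live neighbor, so it is no longer
overpaid. Hence
\begin{equation}
\label{eq:weight}
w_i=R_b^{q-1}/\Delta_i\quad\text{and}\quad w_if_i=R_b^{q-1}P/n_f
\qquad\text{for all }i\in I^b.
\end{equation}

For the analysis, draw $\sigma$ uniformly at random. Let $y(\sigma)=\sum_by^b(\sigma)$
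and $\bar y=\E\,y(\sigma)$, so that Step 5 buys $\bar y$. The prices $\beta^b(\sigma)$
vanish outside $L$, and they depend only on the samples $\sigma^{b'}$ with $b'<b$. We may
therefore condition on those samples and apply Theorem \ref{thm:sample} to class $b$. By
(L3) and (L1),
\[
\loss(\beta,\bar y)\le\E\,\loss(\beta,y(\sigma))
=\sum_b\E\,\loss\big(\beta^b(\sigma),y^b(\sigma)\big)
\le\sum_b\frac{16P}{R_b^4}=O(P/k^2).
\]
Next, let $\Omega_b(v)=\sum_{i\in I^b}w_i(\offer_i(\beta\ominus v)-f_i)_+$. By (L3), this
function is convex and nonincreasing. So
\[
\Omega_b(\bar y)\le\E\,\Omega_b(y(\sigma))
\le\E\,\Omega_b\Big(\sum_{b'\le b}y^{b'}(\sigma)\Big)\le\frac{9P}{R_b^4}.
\]
Rounding $\bar y$ up does not increase $\Omega_b$, and it adds at most $1/n^2\le P/k^2$
to the loss. By \eqref{eq:weight}, each facility of $I^b$ that remains overpaid
contributes more than $R_b^{q-1}P/(k^2n_f)$ to $\Omega_b$. The number of such facilities
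is thus at most $9k^2n_f/R_b^{q+3}$. This is at most $n_f/R_b^{q+1}$, because
$R_b^2\ge k^4\ge9k^2$.
\end{proof}

The hypothesis of Lemma \ref{lem:phase} is trivial for $q=0$, so by induction it holds in
every phase.

\begin{lemma}
\label{lem:implement}
A phase can be implemented deterministically in $O(k)$ rounds.
\end{lemma}
\begin{proof}
For $b<b^*$, \eqref{eq:weight} gives $w_i>R_b^{-2049}$ on $I^b$. By (A1),
\begin{equation}
\label{eq:degree}
|N(e)\cap I^b|\le R_b^{2049}\qquad\text{for all }e\in L\text{ and }b<b^*.
\end{equation}

\textit{Step 3.} The sets $I^b$ are disjoint, so all row sums $a_i$ can be made public in
$O(1)$ rounds. Given the seed of the shifts, each term of $\Psi$ can be evaluated by the
host of its facility or element. There are fewer than $\sqrt n$ classes, and
$1/n\le P/g_b$. So Lemmas \ref{lem:seed} and \ref{lem:balance} yield balanced blocks for
all classes in $O(1)$ rounds. The blocks are determined by public data.

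We apply Lemma \ref{lem:sparsify} to the submatrices of all pairs of blocks, with
parameter $t_b$ in class $b$. There are at most $\sum_b(g_b+1)^2\le m$ of them. They have
at most $\nu m$ entries in total, and the hosts of the facilities hold $O(\nu)$ entries
each. A submatrix of class $b$ has at most $4\nu/g_b=4\nu/t_b^4$ rows and columns. It has
at most $\nu R_b^{2049}\le\nu t_b^{65}$ nonzero entries: this follows from
\eqref{eq:degree} if $b<b^*$, and from $m<R_b^{2048}$ if $b=b^*$. So in $O(k)$ rounds we
obtain all sparsifiers, with $O(\nu/t_b^3)$ entries each.

\textit{Step 4.} There are enough hubs, since the number of tuples is at most
\[
\prod_{b\le b^*}g_b^4=\Big(\prod_{b\le b^*}R_b\Big)^{512}\le R_{b^*}^{1024}\le m .
\]
Besides public data, the hub of a tuple needs two things for class $b$. The first is the
sparsifiers of the sampled pairs of blocks, which take
$(t_b+1)^2\cdot O(\nu/t_b^3)=O(\nu/t_b)$ words.

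The second is the price $\beta^b_e(\sigma)$ of each sampled element $e$. The hub has
itself computed $y^{b'}(\sigma)$ for all $b'<b$ in $\mathcal B$. So it only needs the
list of neighbors of $e$ in the sets $I^{b'}$. Every such $b'$ is at most $b-12$. By
\eqref{eq:degree}, the list is empty or has length at most
$2R_{b-12}^{2049}\le R_{b-12}^{4096}=R_b$. The host of $e$ pads it to length exactly
$R_b$. At most $(t_b+1)\cdot2\nu/g_b$ elements are sampled, so their lists also take
$O(\nu/t_b)$ words.

Summing over $b$, each hub must receive $O(\nu)$ words. Each hub holds $O(\nu)$ words of
sparsifiers, and at most $k\lceil n_c/m\rceil\sum_bR_b=O(\nu)$ words of lists. None of
these words depends on the outcome of Step 4, and the pattern is public. Lemma
\ref{lem:route} therefore delivers them all in $O(k)$ rounds. The rest of the step is
local. It takes polynomial time, because each $y^b(\sigma)$ is rounded to the grid before
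it is used.

\textit{Steps 2 and 5.} Every hub can compute $w$ from public data. The average is
obtained by summing one vector of length $n_f$ per hub. Each purchase takes $O(k)$ rounds.
\end{proof}

\begin{theorem}
\label{thm:lower}
Algorithm \ref{alg:lower} solves the Price Lowering problem deterministically in
$k^{O(1)}$ rounds.
\end{theorem}
\begin{proof}
Let $1\le b<b^*$. In phase $q=2049$, every overpaid $i\in\F_b$ has $w_i=1$, so afterwards
no facility of $\F_b$ is overpaid. By Lemma \ref{lem:phase}, at most
$n_f/R_{b^*}^{2050}\le n_f/m$ facilities of $\F_{b^*}$ remain overpaid. Together they lie
in at most $(n_f/m)\,kn_c\le\nu$ facility--element pairs.

Before rounding, the vector of Step 6 costs at most $P/k^2$, and its entries on $\F_0$
exceed $k^{-2050}$. So after this step each live element has fewer than $k^{2050}$
neighbors in $\F_0$. Step 7 therefore makes $O(k^{2050}\nu)$ words public, in $k^{O(1)}$
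rounds. All hubs then solve the same convex quadratic program. Since opening costs are
positive, a minimizer $v$ exists and has entries at most $1$. Its loss is at most
$\loss(\beta,0)=0$. The partial derivative of the loss in $v_i$ is
$f_i-\offer_i(\beta\ominus v)$, and at a minimizer this is nonnegative for all $i\in J$.
So at the end no facility is overpaid.

There are $12\cdot2050$ phases, each taking $O(k)$ rounds by Lemma \ref{lem:implement}.
Each phase, and each of Steps 6 and 7, has loss $O(P/k^2)$, rounding included. By (L1),
the total loss is $O(P/k^2)$.
\end{proof}

Our main result follows.

\begin{theorem}
\label{thm:main}
Let $\eps\in(0,1]$. Consider metric facility location with nonnegative integer costs of
$O(\log n)$ bits, on the complete bipartite network with parts of any sizes. There is a
deterministic $\mathcal{CONGEST}$ algorithm, with polynomial local computation, that
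always stops within $(2/\eps)^{O(1)}$ rounds and opens a set $F$ with
$\FL(F)\le(\alpha_*+\eps)\,\OPT$. The same holds on a clique network in which every node
is both a facility and a client.
\end{theorem}
\begin{proof}
Combine Theorems \ref{thm:reduction}, \ref{thm:rough} and \ref{thm:lower}, with
$k=\Theta(1/\eps)$ large enough that the factor in Theorem \ref{thm:reduction} is at most
$\alpha_*+\eps/2$. The two assumptions made at the start of Section \ref{sec:reduction}
are removed as explained there. On a clique, each node simulates one facility and one
client at distance zero from each other, and each link simulates two bipartite edges.
\end{proof}

\noindent\textbf{Note on the constants.} The number of phases and the exponent of
$1/\eps$ are both very large. The parameters were chosen to make the inequalities easy to
check, and the algorithm is not meant to be practical as stated.

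\section{Concluding Remarks}

For fixed $\eps$ and polynomial local computation, Theorem \ref{thm:main} is optimal up
to a constant factor in the number of rounds and, unless $\mathrm{P}=\mathrm{NP}$, up to
$\eps$ in the approximation factor. We leave two questions open. One is whether the
number of rounds can be made independent of $\eps$. The other arises because the
$\mathcal{CONGEST}$ model itself does not limit local computation. We do not know whether
nodes of unbounded power can achieve a constant factor below $\alpha_*$ in a constant
number of rounds. Our analysis cannot give this, because it compares with the linear
relaxation, whose integrality gap is $\alpha_*$ \cite{GK,HMM}.

Sections \ref{sec:sample} and \ref{sec:lower} never use the triangle inequality.
Averaging over a small space of samples may therefore help to derandomize other
algorithms for convex problems on low-diameter networks.

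\end{document}
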